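\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A First-Moment Proof of the Uniform Rates for $k$-NN Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page, self-contained proof of Jiang's finite-sample sup-norm bound for $k$-NN regression, with the same constants and for a wider range of $k$. The bias is controlled at all points at once by applying Markov's inequality to a single integral, so neither a uniform deviation inequality nor a covering of the support is needed. The argument also applies to data on a manifold.
\end{abstract}

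\section{Introduction}

Given noisy values $y_i=f(x_i)+\xi_i$ of an unknown function at $n$ random points of $\mathbb{R}^D$, $k$-nearest neighbor ($k$-NN) regression estimates $f(x)$ by averaging the responses at the $k$ points nearest to $x$. Theorem~1 of \citet{jiang} bounds the error of this estimate with high probability, simultaneously for all $x$ in the support, with explicit constants and no continuity assumption on $f$.

At a fixed $x$ such a bound is routine. Uniformity in $x$ requires two further facts: no point of the support is far from its $k$th neighbor, and only polynomially many sets of neighbors occur. The first has been the more expensive one. It is usually derived from the relative deviation inequality of Vapnik--Chervonenkis (VC) theory, or else from a net of the support.

We obtain it from a first moment. Let $Z(z)$ count the sample points in a ball around $z$ whose radius is slightly below the target radius, and integrate $2^{-Z(z)}$ against the sampling distribution. The mean of this integral is exponentially small in $k$. A single ball of the target radius with fewer than $k$ sample points makes the integral far larger than its mean, so such a ball is unlikely to exist. The second fact follows from a classical recursion that takes a few lines. We prove both in full, and the proof of the main theorem cites no outside result.

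\section{Related Works and Contributions}

\subsection{$k$-NN Regression Rates}

Uniform consistency of $k$-NN regression goes back to \citet{devroye}; see also \citet{biau}. Besides \citet{jiang}, finite-sample uniform bounds were given by \citet{xue} and \citet{singh} for discrete labels, and by \citet{portier} for bounded classes of functions of the response. The shortest treatment of sub-Gaussian noise that we know is that of \citet{bps25,bps26}, who deduce a bound for Lipschitz $f$ from VC theory. We keep the split into bias and noise that is common to these works, as well as the conditional union bound for the noise used by Jiang.

\subsection{Bounding the $k$-NN Radius}

Jiang bounds the radius by quoting Lemma~7 of \citet{chaudhuri}, which is a consequence of the relative VC inequality. \citet{xue} and \citet{bps25} also take the VC route. Written out, it requires the VC dimension of balls, Sauer's lemma, symmetrization by a second sample, and a tail bound for the symmetrized, normalized deviation.

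\citet{singh} instead apply a binomial tail bound at each point of a net. Their result involves a covering number and doubles the radius. To reach Jiang's constant in this way, one must construct a finer net, bound its size by a packing argument, and take a union bound over slightly shrunken balls, as \citet{bonnet} do for caps on a sphere.

Our contribution is Lemma~\ref{lem:radius}, which replaces either route by one expectation and the triangle inequality. We have not seen this argument used for $k$-NN, but the principle behind it is old. \citet{salem} bounded the maximum of a random trigonometric polynomial by integrating its exponential. \citet{rogers} turned a random near-covering into a covering by slightly enlarging the bodies.

\subsection{Counting the $k$-NN Sets}

Jiang's Lemma~3 bounds the number of $k$-NN sets by sweeping through the arrangement of the $\binom n2$ perpendicular bisectors of the sample. The argument counts cells as if there were only $n$ hyperplanes, so it does not establish the stated bound $Dn^D$: on the line there can be $\binom n2+1$ cells. The theorem is unaffected, because its constant leaves room for $n^{2D}$ sets. \citet{bps25} use the VC dimension of balls and Sauer's lemma instead.

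With the relative VC inequality gone, those two results can be dropped as well. Lemma~\ref{lem:count} is Schl\"afli's recursion for hyperplanes, applied to balls as in \citet{cover}. We claim no novelty for it. In the form given here it needs no general position, so ties among distances cause no extra work.

\section{$k$-NN Regression}

The setting is that of \citet{jiang}. Let $\mathcal{X}\subseteq\mathbb{R}^D$ be compact and let $f:\mathcal{X}\to\mathbb{R}$. The points $x_1,\dots,x_n$ are i.i.d.\ from a distribution $\mathcal{P}$ with support $\mathcal{X}$ and density $p_X$. We observe $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d.\ and independent of the points. We write $B(x,s)$ for the closed Euclidean ball in $\mathbb{R}^D$ and $v_D$ for the volume of $B(0,1)$. Throughout, $k$ is a positive integer, $0<\delta<1$, and logarithms are natural.

The first two assumptions give every small ball centered in $\mathcal{X}$ a definite mass. The third controls averages of the noise.

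\begin{assumption}[Support regularity]\label{a1}
For some $\gamma,r_0>0$, we have $\mathrm{Vol}(\mathcal{X}\cap B(x,s))\ge\gamma v_Ds^D$ whenever $x\in\mathcal{X}$ and $0<s<r_0$.
\end{assumption}

\begin{assumption}[Density lower bound]\label{a2}
The number $p_{X,0}:=\inf_{\mathcal{X}}p_X$ is positive.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{a3}
The noise is centered, and $\mathbb{E}e^{\lambda\xi_1}\le e^{\sigma^2\lambda^2/2}$ for every real $\lambda$.
\end{assumption}

As in Jiang's paper, all points tied at the $k$th distance count as neighbors.

\begin{definition}[$k$-NN]
For $x\in\mathcal{X}$, let $r_k(x)$ be the least $s$ such that $B(x,s)$ contains at least $k$ sample points. Put
\[
N_k(x):=\{i: x_i\in B(x,r_k(x))\},\qquad
f_k(x):=\frac{1}{|N_k(x)|}\sum_{i\in N_k(x)}y_i .
\]
\end{definition}

\begin{definition}[Modulus of continuity]
$u_f(x,s):=\sup\{|f(x')-f(x)|: x'\in\mathcal{X}\cap B(x,s)\}$.
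\end{definition}

In the main theorem, the first term is the variation of $f$ over a ball expected to hold at least $2k$ sample points. The second is the size of the largest of polynomially many noise averages.

\begin{theorem}[$k$-NN regression rate]\label{thm:main}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a3} hold, and let
\[
4\bigl(D\log(en)+\log(1/\delta)\bigr)\le k\le\tfrac12\,\gamma\,p_{X,0}\,v_D\,r_0^D\,n .
\]
With probability at least $1-\delta$, every $x\in\mathcal{X}$ satisfies
\[
|f(x)-f_k(x)|\le u_f\left(x,\Bigl(\frac{2k}{\gamma\,p_{X,0}\,v_D\,n}\Bigr)^{1/D}\right)+2\sigma\sqrt{\frac{D\log n+\log(2/\delta)}{k}} .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Jiang's Theorem~1 is this statement with the lower bound $k\ge2^8D\log^2(4/\delta)\log n$, which implies ours. Indeed, the upper bound on $k$ forces $n\ge2k\ge2$ (see \eqref{eq:mass} below). Hence $2\log n\ge1$, and since $\log(4/\delta)\ge1$,
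\[
4\bigl(D\log(en)+\log(1/\delta)\bigr)\le 12D\log n+8\log(4/\delta)\log n\le20D\log^2(4/\delta)\log n .
\]
\end{remark}

For a H\"older function we can substitute $u_f(x,s)\le C_\alpha s^\alpha$.

\begin{corollary}[H\"older functions]
Suppose in addition that $|f(x)-f(x')|\le C_\alpha|x-x'|^\alpha$ on $\mathcal{X}$, where $0<\alpha\le1$. With probability at least $1-\delta$,
\[
\sup_{x\in\mathcal{X}}|f(x)-f_k(x)|\le C_\alpha\Bigl(\frac{2k}{\gamma\,p_{X,0}\,v_D\,n}\Bigr)^{\alpha/D}+2\sigma\sqrt{\frac{D\log n+\log(2/\delta)}{k}} .
\]
\end{corollary}

\begin{remark}
For fixed $\delta$ and $k\asymp n^{2\alpha/(2\alpha+D)}(\log n)^{D/(2\alpha+D)}$, both terms have order $(\log n/n)^{\alpha/(2\alpha+D)}$.
\end{remark}

\section{Regression On Manifolds}

The proof uses Assumptions~\ref{a1} and~\ref{a2} only through a lower bound on the mass of balls. It therefore also gives Jiang's bound at the points of a manifold.

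\begin{assumption}\label{a4}
The support $\mathcal{X}$ is a smooth compact submanifold of $\mathbb{R}^D$ without boundary, of dimension $d\ge1$ and condition number $1/\tau$ (that is, of reach $\tau$). The density $p_X$ is taken with respect to $d$-dimensional volume on $\mathcal{X}$.
\end{assumption}

\begin{theorem}[Rate on a manifold]\label{thm:manifold}
Let Assumptions~\ref{a2}, \ref{a3} and~\ref{a4} hold, and let
\[
4\bigl(d\log(en)+\log(1/\delta)\bigr)\le k\le\frac14\Bigl(\frac{\tau}{4d}\Bigr)^d p_{X,0}\,v_d\,n .
\]
With probability at least $1-\delta$, every $x\in\mathcal{X}$ satisfies
\[
|f(x)-f_k(x)|\le u_f\left(x,\Bigl(\frac{4k}{p_{X,0}\,v_d\,n}\Bigr)^{1/d}\right)+2\sigma\sqrt{\frac{D\log n+\log(2/\delta)}{k}} .
\]
\end{theorem}

\begin{remark}
By the calculation in Remark~\ref{rem:compare}, this range of $k$ contains the one in Jiang's Theorem~2. It no longer depends on the ambient dimension $D$.
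\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $r:=(2k/(\gamma p_{X,0}v_Dn))^{1/D}$. The upper bound on $k$ says that $r\le r_0$. So Assumptions~\ref{a1} and~\ref{a2} give, with $d=D$,
\begin{equation}\label{eq:mass}
\mathcal{P}(B(x,\theta r))\ge\theta^d\cdot\frac{2k}{n}\qquad\text{for all }x\in\mathcal{X}\text{ and }0<\theta<1 .
\end{equation}
Letting $\theta\to1$ shows that $2k\le n$.

\begin{lemma}[Radius]\label{lem:radius}
If \eqref{eq:mass} holds with $d\ge1$ and $k\ge2$, then
\[
\mathbb{P}\bigl(r_k(x)>r\text{ for some }x\in\mathcal{X}\bigr)\le\tfrac14(en)^d(2/e)^k .
\]
\end{lemma}

\begin{proof}
Let $Z(z)$ be the number of sample points in $B(z,(1-1/k)r)$, and let
\[
W:=\int_{\mathcal{X}}2^{-Z(z)}\,d\mathcal{P}(z).
\]
For each $z\in\mathcal{X}$, the count $Z(z)$ is binomial with parameters $n$ and $q=q(z)$, where $nq\ge2k(1-1/k)^d\ge2(k-d)$ by \eqref{eq:mass}. Thus $\mathbb{E}\,2^{-Z(z)}=(1-q/2)^n\le e^{d-k}$, and so $\mathbb{E}W\le e^{d-k}$.

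Suppose that $r_k(x)>r$ for some $x\in\mathcal{X}$. For every $z\in B(x,r/k)$, the ball $B(z,(1-1/k)r)$ lies inside $B(x,r)$, so $Z(z)\le k-1$. By \eqref{eq:mass} and $k\le n$,
\[
W\ge2^{1-k}\,\mathcal{P}(B(x,r/k))\ge\frac{2^{2-k}}{nk^{d-1}}\ge\frac{2^{2-k}}{n^d}.
\]
By Markov's inequality, this has probability at most $e^{d-k}\,2^{k-2}\,n^d$.
\end{proof}

Call $S\subseteq\{1,\dots,n\}$ a \emph{ball set} if $S=\{i:x_i\in B\}$ for some closed ball $B$. Each $N_k(x)$ is a ball set with at least $k$ elements.

\begin{lemma}[Count]\label{lem:count}
Any points $x_1,\dots,x_n\in\mathbb{R}^D$ have at most $n^{D+1}$ nonempty ball sets.
\end{lemma}

\begin{proof}
Affine functions $h_1,\dots,h_n$ on $\mathbb{R}^m$ partition the space into convex pieces according to the value of $\{i:h_i(w)\le0\}$. Let $F(n,m)$ be the largest possible number of pieces. If $h_n$ splits a piece of the partition given by $h_1,\dots,h_{n-1}$, then $\{h_n=0\}$ is a hyperplane, and by convexity it meets that piece. Hence
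\[
F(n,m)\le F(n-1,m)+F(n-1,m-1),\qquad F(0,m)=F(n,0)=1 .
\]
Pascal's rule gives $F(n,m)\le\sum_{j=0}^m\binom nj\le1+n^m$. The last step holds because a nonempty set of at most $m$ indices can be listed as an $m$-tuple.

Now take $h_i(x,s):=|x_i|^2-2\langle x_i,x\rangle-s$ on $\mathbb{R}^{D+1}$. Then $x_i\in B(x,\rho)$ exactly when $h_i(x,\rho^2-|x|^2)\le0$, so each ball set has its own piece. The piece containing $(0,-1)$ belongs to the empty set, which leaves at most $n^{D+1}$ others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bar\xi_S:=|S|^{-1}\sum_{i\in S}\xi_i$. For every $x\in\mathcal{X}$,
\begin{equation}\label{eq:split}
|f_k(x)-f(x)|\le u_f(x,r_k(x))+|\bar\xi_{N_k(x)}| .
\end{equation}
Since $2/e<e^{-1/4}$, the lower bound on $k$ gives $(2/e)^k\le\delta(en)^{-d}$. It also gives $k\ge4$. By Lemma~\ref{lem:radius}, outside an event of probability at most $\delta/4$, the first term in \eqref{eq:split} is at most $u_f(x,r)$ for all $x$.

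For the second term, condition on $x_1,\dots,x_n$. This fixes the ball sets and does not change the law of the noise.\footnote{The events involved are measurable. The configurations $(x_1,\dots,x_n)$ for which a given $S$ is a ball set form an open set, as do those for which $r_k(x)>r$ for some $x\in\mathcal{X}$.} If $|S|\ge k$, then $\mathbb{E}e^{\lambda\bar\xi_S}\le e^{\sigma^2\lambda^2/(2k)}$. For $t>0$, Markov's inequality with $\lambda=\pm\sqrt{2kt}/\sigma$ gives
\[
\mathbb{P}\bigl(|\bar\xi_S|>\sigma\sqrt{2t/k}\bigr)\le2e^{-t}.
\]
(If $\sigma=0$, the noise vanishes and this is trivial.) Take $t:=\log(4n^{D+1}/\delta)$ and sum over the ball sets of size at least $k$. By Lemma~\ref{lem:count}, outside an event of probability at most $\delta/2$, every $x\in\mathcal{X}$ satisfies
\[
|\bar\xi_{N_k(x)}|\le\sigma\sqrt{\frac{2(D+1)\log n+2\log(4/\delta)}{k}}\le2\sigma\sqrt{\frac{D\log n+\log(2/\delta)}{k}} .
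\]
The two exceptional events have total probability less than $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:manifold}}

We use the volume estimate of \citet[Lemma~5.3]{niyogi}: under Assumption~\ref{a4}, for $x\in\mathcal{X}$ and $0<s<\tau/4$,
\[
\mathrm{vol}_d(\mathcal{X}\cap B(x,s))\ge\Bigl(1-\frac{s^2}{4\tau^2}\Bigr)^{d/2}v_ds^d .
\]
For $s<\tau/(4d)$, the first factor is at least $(1-1/(64d^2))^d\ge1/2$. Put $r:=(4k/(p_{X,0}v_dn))^{1/d}$. The upper bound on $k$ says that $r\le\tau/(4d)$, so for $x\in\mathcal{X}$ and $0<\theta<1$,
\[
\mathcal{P}(B(x,\theta r))\ge\tfrac12\,p_{X,0}\,v_d\,(\theta r)^d=\theta^d\cdot\frac{2k}{n}.
\]
This is \eqref{eq:mass}, and the proof of Theorem~\ref{thm:main} applies unchanged with these values of $r$ and $d$. \qed

\bigskip
\noindent{\bf Conclusion: }
Jiang's uniform bound follows, with its original constants, from Markov's inequality and Pascal's rule. The step that previously called for VC theory or a net reduces to estimating the mean of $\int2^{-Z}\,d\mathcal{P}$.

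\end{document}
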